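# AN ERGODIC THEOREM FOR NEAREST NEIGHBOR ESTIMATES OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $T$ be an invertible ergodic transformation of a complete separable metric space, with nonatomic invariant probability measure $\mu$. We estimate $\int f\,d\mu$ from $n$ points of an orbit, weighting each point by the measure of its Voronoi cell. The estimate converges almost surely to the integral for all $f\in L^p(\mu)$, under both $T$ and $T^{-1}$, if and only if the normalized weights of both are almost surely bounded in the dual norm (uniformly integrable when $p=\infty$). The case $p=\infty$ extends to regularly growing numbers $k_n$ of neighbors and characterizes the strong consistency, in both time directions, of the $k_n$-nearest neighbor rule.

For every ergodic volume-preserving $C^2$ diffeomorphism of a compact manifold with positive entropy, the estimate with a bounded number of neighbors is almost surely unbounded for some integrable $f$. If the diffeomorphism is Anosov and $k_n$ is regular, the strong law holds on every $L^p$ with $p>1$, and it holds on $L^1$ exactly when $\liminf k_n/\log n>0$.

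## 1. INTRODUCTION

The nearest neighbor estimate of an integral, proposed by Yakowitz (1977), replaces the equal weights of the sample mean by the measures of the Voronoi cells. For independent observations in $R^d$, Stone (1977) proved convergence in the mean. Devroye (1981) proved almost sure convergence on the line for bounded integrands, and used Hölder's inequality to reach $L^p$, $p>1$, for nonatomic measures. The strong law for the sample mean extends to dependent data as Birkhoff's ergodic theorem. We look for the corresponding theorem for the nearest neighbor estimate.

Throughout, $(S,\rho)$ is a complete separable metric space, $\mu$ is a nonatomic Borel probability measure, and $T$ is an invertible Borel map that preserves $\mu$ and is ergodic. The point $X_0$ has law $\mu$, and $X_i=T^iX_0$. The sample of size $n$ is $X_0,\ldots,X_{n-1}$. Its points are a.s. distinct. Distance ties are broken by a fixed Borel linear order on $S$.

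The number of neighbors is always assumed *regular*: $k_n=\lfloor\kappa(n)\rfloor$, where $\kappa$ is nondecreasing on $[1,\infty)$, $\kappa(1)=1$, and $\kappa(t)/t$ is nonincreasing with limit $0$. Up to finitely many terms, this includes constants and the integer parts of $c(\log n)^a$ and $cn^b$, for $a,c>0$ and $0<b<1$.

Let $A_{ni}$ be the set of $x$ that have $X_i$ among their $k_n$ nearest neighbors in the sample, and put
$$w_{ni}=\frac{\mu(A_{ni})}{k_n},\qquad I_n(f)=\sum_{i<n}w_{ni}f(X_i),\qquad J_n(f)=\frac1{k_n}\sum_{i<n}\int_{A_{ni}}|f(X_i)-f(x)|\,\mu(dx).$$
The weights sum to one, and $|I_n(f)-\int f\,d\mu|\le J_n(f)$. Devroye's estimate is the case $k_n=1$. We say that $T$ *obeys the strong law on $L^p$* if $I_n(f)\to\int f\,d\mu$ a.s. for every $f\in L^p(\mu)$.

Write $\|w_n\|_q=\big(n^{-1}\sum_i(nw_{ni})^q\big)^{1/q}$ and $\|w_n\|_\infty=\max_i nw_{ni}$. With $1/p+1/q=1$, consider the conditions
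$$\sup_n\|w_n\|_q<\infty\quad\text{a.s.}\qquad(1\le p<\infty),\tag{$H_p$}$$
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{i:\,nw_{ni}>K}w_{ni}=0\quad\text{a.s.}\tag{$H_\infty$}$$
These are the conditions that a proof by Hölder's inequality or by truncation would use. Our first result says that such a proof loses nothing.

**Theorem 1.** Let $1\le p\le\infty$.

(a) If $T$ satisfies $(H_p)$, then $J_n(f)\to0$ a.s. for every $f\in L^p(\mu)$.

(b) Suppose that $p=\infty$ or that $k_n$ is bounded. Then $T$ and $T^{-1}$ both obey the strong law on $L^p$ if and only if they both satisfy $(H_p)$.

We next turn to smooth dynamics. By a *smooth system* we mean an ergodic $C^2$ diffeomorphism $T$ of a compact connected Riemannian manifold without boundary, where $\rho$ is the Riemannian distance and $\mu$ has a smooth positive density. For such systems, positive entropy rules out the full analogue of Birkhoff's theorem. No mixing is assumed.

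**Theorem 2.** Let $T$ be a smooth system with positive entropy with respect to $\mu$, and let $k_n$ be bounded. Then there is a nonnegative $f\in L^1(\mu)$ with $\limsup I_n(f)=\infty$ a.s.

For uniformly hyperbolic systems we determine how many neighbors restore the law.

**Theorem 3.** Let $T$ be a smooth system that is an Anosov diffeomorphism.

(a) For every regular $k_n$ and every $f\in L^p(\mu)$ with $p>1$, $J_n(f)\to0$ a.s.

(b) If $\liminf k_n/\log n>0$, then $J_n(f)\to0$ a.s. for every $f\in L^1(\mu)$.

(c) If $\liminf k_n/\log n=0$, there is a nonnegative $f\in L^1(\mu)$ with $\limsup I_n(f)=\infty$ a.s.

Thus, with one neighbor, Devroye's range $p>1$ is the exact range for these systems. Section 3 applies Theorem 1 to discrimination. Section 4 shows that $(H_\infty)$ is not automatic for any regular $k_n$, and that Theorem 2 needs its entropy hypothesis.

For independent data, Penrose (2007) obtained almost sure convergence in $R^d$ for indicators of Borel sets under density assumptions. Devroye, Györfi, Krzyżak and Lugosi (1994) used $k_n/\log n\to\infty$ as a sufficient condition in regression with unbounded responses. Under general dependence, the closest positive results restrict either the function or the conditional laws. Kulkarni and Posner (1995) allow arbitrary sampling but need continuity. Dasgupta and So (2024) prove online consistency for measurable labels, but need uniformly absolutely continuous conditional laws, which excludes orbits.

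Negative results for specially constructed processes are due to Nobel (1999) and Blanchard (2022), and, for the traveling salesman functional, to Arlotto and Steele (2016). The closest precedent that we know for Theorem 1 is the characterization of convergent moving averages by Bellow, Jones and Rosenblatt (1990), where the weights do not depend on the orbit. Theorem 2 is related in spirit to the result of Downarowicz and Lacroix (2011) that positive entropy prevents evenly spaced returns to typical long cylinders.

## 2. PROOFS

**Lemma 1.** Part (a) of Theorem 1 holds.

**Proof of Lemma 1.**

By the ergodic theorem, a.s. every member of a countable base that has positive measure is visited with positive frequency. Since $k_n/n\to0$, the distance from $x$ to its $k_n$-th neighbor then tends to $0$ for all $x$ in the support of $\mu$. So $J_n(h)\to0$ a.s. for bounded Lipschitz $h$, by dominated convergence. Also,
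$$J_n(f)\le J_n(h)+I_n(|f-h|)+\|f-h\|_1 .$$
For $p<\infty$, Hölder's inequality and the ergodic theorem give
$$\limsup I_n(|f-h|)\le\|f-h\|_p\,\sup_n\|w_n\|_q\quad\text{a.s.}$$
Let $h\to f$ in $L^p$ along a sequence. For $p=\infty$, take $|h|\le\|f\|_\infty$. Then
$$\limsup I_n(|f-h|)\le K\|f-h\|_1+2\|f\|_\infty\limsup\sum_{i:\,nw_{ni}>K}w_{ni}\quad\text{a.s.}$$
Let $h\to f$ in $L^1$, and then let $K\to\infty$. ∎

For the converse we place large values of $f$ on heavy points of disjoint orbit segments. The segments are selected by the greedy procedure of Katznelson and Weiss (1982).

**Lemma 2.** Let $\ell$ be a bounded Borel function from a Borel set $G$ to the positive integers, and let $\varepsilon>0$. There is a Borel set $G'\subset G$ such that the segments $(x,Tx,\ldots,T^{\ell(x)-1}x)$, $x\in G'$, are disjoint and their union has measure $\int_{G'}\ell\,d\mu\ge\mu(G)-\varepsilon$.

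**Proof of Lemma 2.**

Let $L=\max\ell$. Since $T$ is aperiodic, Rokhlin's lemma provides a tower of height greater than $2L/\varepsilon$ and measure at least $1-\varepsilon/2$. Climb each orbit from the base, stopping $L$ levels below the top. Whenever a point of $G$ is met that is not yet covered, select its segment. The selected segments are disjoint and cover all of $G$ except a set of measure at most $\varepsilon$. The formula for their measure follows from the invariance of $\mu$. ∎

More generally, the integral of a function $\phi\ge0$ over these segments is $\int_{G'}\sum_{i<\ell(x)}\phi(T^ix)\,\mu(dx)$.

One bad segment spoils the estimate for many starting points, for the following reason. Deleting the first $s$ points of a segment of length $\ell$ leaves the sample of size $\ell-s$ for $T$ started at $T^sx$. Deleting the last $s$ points leaves the sample of that size for $T^{-1}$ started at $T^{\ell-1-s}x$. In either case, a surviving point that was among the $k$ nearest neighbors of some $y$ remains among them.

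**Lemma 3.** If $T$ fails $(H_\infty)$, there is $c>0$ with the following property. For each $\varepsilon>0$ there is a Borel set $E$ with $\mu(E)<\varepsilon$ such that, for $T$ or for $T^{-1}$, with positive probability $I_n(1_E)\ge c$ for infinitely many $n$.

**Proof of Lemma 3.**

Choose $c\in(0,1/4)$ and $\beta>0$ so that the limit in $(H_\infty)$ exceeds $4c$ with probability greater than $2\beta$. Fix a large integer $\nu$, and call $i$ heavy if $nw_{ni}>2^\nu$. Let $\ell(X_0)$ be the first $n\ge\nu$ at which the heavy indices have total weight greater than $4c$. It is bounded on a set of measure greater than $2\beta$, so Lemma 2 gives disjoint segments of total measure at least $\beta$. Let $E_\nu$ consist of their heavy points. A segment has at most $2^{-\nu}\ell$ of these, and hence $\mu(E_\nu)\le2^{-\nu}$.

In each segment, the heavy points in one of the halves $\{i<\ell/2\}$, $\{i\ge\ell/2\}$ have weight greater than $2c$. Delete $s$ points from the opposite end, where $0\le s\le c\ell/2$, and put $k=k_\ell$, $k'=k_{\ell-s}$. For large $\nu$ we have $(1-c)k\le k'\le k$. Indeed, either $k_n$ is eventually constant, or $k_n\to\infty$ and $k'\ge(1-c/2)\kappa(\ell)-1$.

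Passing from $k$ to $k'$ neighbors removes at most $k-k'$ neighbors of each point. The shortened sample therefore satisfies
$$I_{\ell-s}(1_{E_\nu})\ge\frac{2ck-(k-k')}{k'}\ge c .$$
The starting points of these shortened samples form a set $V_\nu$ of measure at least $c\beta/2$. Thus $\limsup V_\nu$ has positive measure. Take $E=\bigcup_{\nu\ge\nu_0}E_\nu$ with $\nu_0$ large. ∎

**Proof of Theorem 1.**

Lemmas 1 and 3 leave only the necessity for $p<\infty$ and eventually constant $k_n$. By symmetry, suppose that $T$ fails $(H_p)$, so that $\sup_n\|w_n\|_q=\infty$ with probability greater than $2\beta>0$.

For large $\nu$, let $\ell$ be the first $n\ge\nu$ with $\|w_n\|_q\ge4^\nu$, and select segments of total measure at least $\beta$ by Lemma 2. On a selected segment put
$$f_\nu(T^ix)=\big(\ell w_{\ell i}/\|w_\ell\|_q\big)^{q-1}$$
if $p>1$. If $p=1$, put $f_\nu=\ell$ at the first point of largest weight. Let $f_\nu=0$ elsewhere. On each segment the average of $f_\nu^p$ is $1$, and $\sum_iw_{\ell i}f_\nu(T^ix)=\|w_\ell\|_q$. In particular, $\|f_\nu\|_p\le1$.

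One half of the segment contributes at least $4^\nu/2$ to this sum. Deleting up to $\ell/2$ points from the opposite end cannot decrease that contribution. Hence, on a set $V_\nu$ of starting points of measure at least $\beta/2$, we have $I_n(f_\nu)\ge4^\nu/2$ for some $n\ge\nu/2$ and for one of $T$, $T^{-1}$.

The function $f=\sum2^{-\nu}f_\nu$ belongs to $L^p$. On $\limsup V_\nu$, which has positive measure, $I_n(f)$ is unbounded in at least one time direction. ∎

When the heavy point is the newest one, only the forward direction is needed. Let $v_n$ be the measure of the set of points whose single nearest neighbor among $X_0,\ldots,X_{n-1}$ is $X_{n-1}$.

**Lemma 4.** If $\limsup nv_n/k_n=\infty$ a.s., then $\limsup I_n(f)=\infty$ a.s. for some nonnegative $f\in L^1(\mu)$.

**Proof of Lemma 4.**

Let $\ell$ be the first $n\ge\nu^2$ with $nv_n/k_n\ge4^\nu$. Lemma 2 gives disjoint segments of total measure at least $1-1/\nu$. Put $f_\nu=\ell$ at the last point of each segment and $f_\nu=0$ elsewhere, so that $\|f_\nu\|_1\le1$.

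After deletion of the first $s\le(1-1/\nu)\ell$ points, the last point has weight at least $v_\ell/k_\ell$. So, with probability at least $(1-1/\nu)^2$, $I_n(f_\nu)\ge4^\nu$ for some $n\ge\nu$. Almost surely this happens for infinitely many $\nu$. Take $f=\sum2^{-\nu}f_\nu$. ∎

For the rest of this section, $T$ is a smooth system on a manifold of dimension $d$. The letters $c,C$ denote positive constants depending only on the system, and $B(x,r)$ is a closed ball. For $r$ up to the diameter,
$$cr^d\le\mu(B(x,r))\le Cr^d. \tag{1}$$

Positive entropy implies a positive Lyapunov exponent (Ruelle, 1978). The unstable manifold and absolute continuity theorems (Pesin, 1977; Ledrappier and Strelcyn, 1982) then give the following.

**(P)** There are an integer $u\ge1$, a number $\lambda>0$ and a measurable partition $\xi$ such that almost every atom lies in a compact embedded $C^1$ disc $D$ of dimension $u$. The conditional measure of $\mu$ on the atom is absolutely continuous with respect to the volume of $D$, the tangent plane $E^u(x)$ depends measurably on $x$, and
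$$\rho(T^{-t}y,T^{-t}z)\le C_De^{-\lambda t}\rho(y,z),\qquad y,z\in D,\ t\ge0 .$$

We use (P) to move a point at random without noticeably moving its past. A *box* will be a cube of side $r$ in a chart that distorts lengths by a factor at most $2$. A point is *$t$-deep* if it lies in a box, at coordinate distance at least $tr$ from the boundary. Put $\delta=1/(100d)$.

Boxes will be grouped into *columns*. Let $\mathcal E_i(x)$ be the set of boxes in the column of $x$ that contain none of $T^{-1}x,\ldots,T^{-i}x$. It is empty if $x$ is in no column.

**Lemma 5.** Assume (P). Fix $K\ge1$, a positive integer $m$ and $\varepsilon\in(0,1/100)$, and put $r=(K/n)^{1/d}$, $N=m^u$. For all large $n$ there are disjoint boxes, grouped into columns of $N$ boxes, and a pair $(X,X')$ with both marginals $\mu$, such that:

(i) the $3\delta$-deep points have measure at least $9/10$;

(ii) outside a set of values of $X$ of measure $\varepsilon$, the point $X$ lies in a column, and every box $B$ of that column satisfies $P(X'\in B\mid X)\le2/N$; if $X$ is also $2\delta$-deep, then
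$$P(X'\in B,\ X'\text{ is }\delta\text{-deep}\mid X)\ge\frac1{2N};$$

(iii) with probability at least $1-\varepsilon$, $\mathcal E_i(X)=\mathcal E_i(X')$ for all $i<n$.

**Proof of Lemma 5.**

Let $\sigma=\varepsilon/(10d)$, so that $\sigma<\delta$. By Lusin's theorem, $E^u$ is continuous on a compact set of measure greater than $1-\varepsilon/2$. Cover this set, up to a null set, by finitely many disjoint small open sets, each carrying suitably rotated normal coordinates. We can arrange that at points of the compact set, $E^u(x)$ is the graph over $R^u\times\{0\}$ of a linear map of norm less than $\sigma/(2dm)$. These charts do not depend on $n$.

Tile $R^d$ by translates of $[0,mr)^u\times[0,r)^{d-u}$, and take as columns the tiles contained in the image of each chart. Divide each column into $N$ boxes. As $r\to0$, the measure of the $3\delta$-deep points has lower limit at least $(1-6\delta)^d(1-\varepsilon/2)>9/10$. This is (i).

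Let $X$ have law $\mu$. Given $X$, draw $X'$ from the conditional measure on the atom of $X$, conditioned further on the column of $X$. Put $X'=X$ if $X$ is in no column. Then $X'$ has law $\mu$.

Almost every $x$ is interior to its disc and is a Lebesgue point, with positive value, of the conditional density. Suppose also that $x$ is in the compact set, and that its last $d-u$ coordinates are at distance at least $\sigma r$ from the grid. For small $r$, the disc crosses the column of $x$ as a graph over the whole $u$-dimensional cube, and its last $d-u$ coordinates vary there by less than $\sigma r$. Given $X=x$, the law of the first $u$ coordinates of $X'$ is within $o(1)$ in total variation of the uniform law on that cube. Since $(1-2\delta)^u>1/2$, both bounds in (ii) follow. The excluded points have measure at most $\varepsilon/2+2d\sigma+o(1)<\varepsilon$.

For (iii), let $R=O(r)$ bound the diameters of the columns. We claim that
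$$\mu\{x:\rho(x,T^{-t}x)\le R\text{ for some }1\le t\le\log^2n\}\to0. \tag{2}$$
Fix a disc $D$. If $C_De^{-\lambda t}\le1/2$, the set $\{y\in D:\rho(y,T^{-t}y)\le R\}$ has diameter at most $4R$. The union of these sets over $t\le\log^2n$ has volume $O(R^u\log^2n)$ in $D$, so its conditional measure tends to $0$. The finitely many smaller $t$ contribute $o(1)$ on almost every atom, because periodic points are null. Integration over the atoms gives (2).

With probability tending to one, the following now hold:

- For $1\le t\le\log^2n$, neither $T^{-t}X$ nor $T^{-t}X'$ lies in the column of $X$, by (2).
- For $t>\log^2n$, we have $\rho(T^{-t}X,T^{-t}X')\le n^{-3}$, by (P).
- No $T^{-t}X$ with $t\le n$ is within $n^{-3}$ of the boundary of a box, since the contrary has probability $O(n^{-2}/r)$.

Together they imply (iii). ∎

**Proof of Theorem 2.**

By Lemma 4 it suffices to prove that $\limsup nv_n=\infty$ a.s. Deleting $X_0$ enlarges cells, so this upper limit does not decrease when $X_0$ is replaced by $TX_0$. By ergodicity it is a.s. constant. Suppose that it is less than a finite $C_1$.

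*Step 1. The sample is well spread.* Let $d_n(y)=\min_{i<n}\rho(y,X_i)$. If $\Delta=d_n(y)-d_{n+1}(y)>0$, then the open ball of radius $\Delta/2$ about $y$ lies in the cell of $X_n$. So $\Delta\le Cv_{n+1}^{1/d}$ by (1), and $\Delta$ vanishes outside that cell. Since $d_n\to0$, a.s. for all large $n$
$$\int d_n\,d\mu\le C\sum_{j>n}v_j^{1+1/d}\le C_2n^{-1/d},$$
where $C_2$ depends only on $C_1$ and the system. Hence the balls of radius $R_n=10C_2n^{-1/d}$ about the sample points eventually cover measure at least $9/10$.

We apply Lemma 5, choosing in this order a large $K$, a small $\gamma>0$, an integer $m\ge1/\gamma$, and a small $\varepsilon\le\gamma/2$. In particular we require $2R_n\le\delta r$. Put $e_i(x)=|\mathcal E_i(x)|/N$, and call $x$ *$i$-new* if it lies in a box of $\mathcal E_i(x)$. Thus $X_i$ is $i$-new exactly when it is the first sample point in its box.

*Step 2. Few columns fill up.* Let $\phi_i(x)=1/e_i(x)$ if $x$ is $i$-new and $e_i(x)\ge\gamma$, and let $\phi_i(x)=0$ otherwise. By (ii) and (iii),
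$$E\phi_i(X_i)=E\phi_i(X')\le2+2\varepsilon/\gamma\le3,\qquad i<n .$$
Call a column *full* if fewer than $\gamma N$ of its boxes are missed by the sample of size $n$. Each full column contributes at least
$$\sum_{j=\lceil\gamma N\rceil}^N\frac Nj\ge N\log\frac1{2\gamma}$$
to $\sum_{i<n}\phi_i(X_i)$. A column has measure at most $CNr^d$. The expected total measure of the full columns is therefore at most $CK/\log(1/(2\gamma))$, which is below $1/100$ when $\gamma$ is small.

*Step 3. A late point falls deep inside an empty box.* For large $n$, with probability at least $4/5$, the covering property of Step 1 holds and the full columns have measure at most $1/10$. On this event, a set of measure at least $7/10$ consists of points that are $3\delta$-deep, lie in a column that is not full, and are within $R_n$ of a sample point. That sample point is $2\delta$-deep in the same box.

By (1), there are then at least $c_1n$ indices $i<n$ for which $X_i$ is $2\delta$-deep and $e_i(X_i)\ge\gamma$. Here $c_1>0$ depends only on $C_2$ and the system, and not on $K$. Thus, for large $n$,
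$$\sum_{c_1n/2\le i<n}P\big(X\text{ is }2\delta\text{-deep},\ e_i(X)\ge\gamma\big)\ge c_1n/4 .$$
By (ii) and (iii) again,
$$P(X'\text{ is }\delta\text{-deep and }i\text{-new})\ge\frac\gamma2\,P\big(X\text{ is }2\delta\text{-deep},\ e_i(X)\ge\gamma\big)-2\varepsilon .$$
Take $\varepsilon\le\gamma c_1/32$. Since $X_i$ and $X'$ have the same law, the expected number of $i\in[c_1n/2,n)$ for which $X_i$ is $\delta$-deep and $i$-new is at least $\gamma c_1n/16$. Such an $i$ therefore exists with probability at least $\gamma c_1/16$.

For this $i$, all earlier points are at distance at least $\delta r/2$ from $X_i$. Hence
$$(i+1)v_{i+1}\ge c\,c_1\delta^dK>C_1,$$
provided that $K$ was chosen large enough. The lower bound on the probability holds for all large $n$, which contradicts $\limsup nv_n<C_1$ a.s. ∎

Now let $T$ be Anosov. A Markov partition codes $\mu$ as a Gibbs measure on a mixing subshift. This measure is $\psi$-mixing, and the symbols at times $i-a,\ldots,i+a$ determine $X_i$ up to an error exponentially small in $a$ (Bowen, 1975). Choosing one point in each cylinder, with $a$ of order $\log n$, gives the following.

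**(M)** For each large $n$ there are random points $\tilde X_i$ with $\rho(X_i,\tilde X_i)\le n^{-2}$ and an integer $1\le g\le C\log n$ such that, with $\mathcal G_s=\sigma(\tilde X_j:j\le s)$,
$$\tfrac12P(A)\le P(A\mid\mathcal G_{i-g})\le2P(A)\qquad\text{for all }A\in\sigma(\tilde X_j:j\ge i).$$

We also use two standard facts (Mañé, 1987). In foliation boxes of fixed small size, the conditional measures of $\mu$ on local unstable leaves have densities bounded above and below. On unstable discs of a fixed small radius $r_0$, the maps $T^{-j}$ contract by a factor $Ce^{-\lambda j}$ and have volume distortion bounded uniformly in $j$.

**Lemma 6.** There is $\lambda'>0$ such that, for all small $r$, all balls $B$ of radius $r$ and all $j\ge1$,
$$\mu(B\cap T^{-j}B)\le C(e^{-\lambda j}+r)\,r^d, \tag{3}$$
$$\mu\{x:\rho(x,T^jx)\le r\}\le Cr^{\lambda'}. \tag{4}$$

**Proof of Lemma 6.**

A local unstable leaf meets $B$ inside a disc $D$ of radius $Cr$ centered in $B$. Put $R=\min(ce^{\lambda j}r,r_0)$. If $R<r$, then (3) is trivial. Otherwise take a maximal $R$-separated subset of $T^jD$ in the leaf metric. The discs of radius $R$ about its points cover $T^jD$ with bounded overlap, and their preimages lie in the doubled disc $2D$ if $c$ is small. The ball $B$ occupies at most a fraction $Cr/R$ of each of them. By bounded distortion, $D\cap T^{-j}B$ occupies at most a fraction $Cr/R$ of $2D$. Integration over the leaves and (1) give (3).

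Summing (3) over a cover by balls gives $\mu\{\rho(x,T^jx)\le r\}\le C(e^{-\lambda j}+r)$. This proves (4) for $j\ge c\log(1/r)$. For smaller $j$ we iterate, as in Collet (2001). Choose a multiple $j'$ of $j$ between $c\log(1/r)$ and $2c\log(1/r)$, and let $\Lambda\ge1$ be a Lipschitz constant of $T$. If $c$ is small, $\rho(x,T^jx)\le r$ implies $\rho(x,T^{j'}x)\le j'\Lambda^{j'}r\le\sqrt r$. Apply the preceding bound with $j'$ and $\sqrt r$. ∎

Let $D_{nk}(y)$ be the distance from $y$ to its $k$-th nearest neighbor in the sample of size $n$.

**Lemma 7.** For large $n$ and $1\le nr^d\le\log^2n$, there is a random variable $\Phi\ge0$ with
$$E\Phi\le e^{-cnr^d},\qquad P\big(\Phi>e^{-cnr^d}+n^{-1/4}\big)\le e^{-n^{1/3}},$$
such that, for every $k\le n$, the set $\{D_{nk}>4r\}$ has measure at most $C2^k\Phi$, and is empty if $Cn2^k\Phi<1$.

**Proof of Lemma 7.**

Let $Z$ be a maximal $r$-separated set. Its cardinality $M$ is of order $r^{-d}$. Consider $m=\lfloor n/(2g)\rfloor$ blocks of $g$ consecutive sample times, separated by gaps of $g$ times. Say that a block *hits* $z\in Z$ if $\tilde X_i\in B(z,2r)$ for some $i$ in the block.

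The number $U$ of times in a block with $X_i\in B(z,r)$ has $EU\ge cgr^d$, and $EU^2\le Cgr^d$ by (3). So $P(U>0)\ge cgr^d$. By (M), a block hits $z$ with conditional probability at least $\pi=cgr^d$, given the $\tilde X_i$ of the earlier blocks.

Let $h_b(z)$ count the hits among the first $b$ blocks, and put $\Phi_b=M^{-1}\sum_z2^{-h_b(z)}$. The conditional mean of $\Phi_b$ is at most $(1-\pi/2)\Phi_{b-1}$. A block hits at most $Cg$ points of $Z$, so $|\Phi_b-\Phi_{b-1}|\le Cg/M$. Therefore
$$\Phi_m\le(1-\pi/2)^m+\sum_{b\le m}(1-\pi/2)^{m-b}\Delta_b,$$
where the $\Delta_b$ are martingale differences bounded by $C\log^3n/n$. Take $\Phi=\Phi_m$. The bound on the mean is immediate, and the tail bound follows from Azuma's inequality.

If $D_{nk}(y)>4r$, a point $z\in Z$ within $r$ of $y$ has $h_m(z)<k$. There are at most $M2^k\Phi$ such points $z$, which proves the remaining assertions. ∎

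**Proof of Theorem 3.**

*Part (b).* Use Lemma 7 with $k=\lceil\log n\rceil$ and $nr^d=C_3\log n$, where $C_3$ is large. By Markov's inequality and the Borel–Cantelli lemma, a.s. for all large $n$ every ball of radius $4r$ contains at least $\log n$ sample points. A ball whose radius $R$ lies between $8r$ and the diameter contains at least $c(R/r)^d$ disjoint balls of radius $4r$. Consequently, a.s. for all large $n$,
$$\sup_yD_{nk_n}(y)^d\le\frac{C\max(k_n,\log n)}n,\qquad\|w_n\|_\infty\le C\max\Big(1,\frac{\log n}{k_n}\Big). \tag{5}$$
The second bound holds because $A_{ni}$ lies in the ball of radius $\sup_y D_{nk_n}(y)$ about $X_i$. Under the hypothesis of (b), this is $(H_1)$.

*Part (a).* It suffices to prove $(H_p)$ for $1<p<\infty$. By (5) we need only consider those $n$ with $k=k_n\le(\log n)/10$. Define $r_j$ by $nr_j^d=C_42^jk$, for all $j\ge0$ such that this is at most $\log^2n$. By (5), the sets
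$$S_0=\{D_{nk}\le4r_0\},\qquad S_j=\{4r_{j-1}<D_{nk}\le4r_j\}\quad(j\ge1)$$
eventually cover $S$. If $C_4$ is large, Lemma 7 and the Borel–Cantelli lemma show that a.s., for all large such $n$ and all these $j$,
$$\mu(S_j)\le C\big(e^{-2^j}+n^{-1/6}\big).$$
The numbers $w^{(j)}_{ni}=\mu(A_{ni}\cap S_j)/k$ sum over $i$ to $\mu(S_j)$, and each is at most $C2^j/n$. Hence
$$\|w_n\|_q\le\sum_j\|w_n^{(j)}\|_q\le C\sum_j2^j\big(e^{-2^j}+n^{-1/6}\big)^{1/q}.$$
This is bounded in $n$, since $2^j\le\log^2n$.

*Part (c).* Let $n\to\infty$ along a sequence with $k_n=o(\log n)$. Fix $K\ge1$ and put $nr^d=Kk_n$. Let $Z$ be a maximal $7r$-separated set, of cardinality $M\ge cr^{-d}$. Call $z\in Z$ *empty at time $i$* if no $\tilde X_j$ with $0\le j<i$ lies in $B(z,3r)$. Let $F_i$ be the number of such $z$, with $F_i=M$ for $i\le0$. The balls are disjoint, so $F_i$ drops by at most one at each step.

Let $V_i$ indicate that $\tilde X_i\in B(z,3r)$ for some $z$ empty at time $i-g$. Then $F_i-F_{i+1}\le V_i$, and $E(V_i\mid\mathcal G_{i-g})\le Cr^dF_{i-g}$ by (M). Since $F_{i+1}\ge F_{i-g}-g-1$,
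$$0\le\log\frac{F_i+g+2}{F_{i+1}+g+2}\le\frac{V_i}{F_{i-g}+1}.$$
Summation gives
$$E\log\frac{M+g+2}{F_n+g+2}\le Cnr^d=o(\log n).$$
Thus, for each fixed $\theta\in(0,1/8)$, $F_n\ge n^{1-\theta}$ with probability tending to one.

For multiples $i$ of $g$ in $[n/2,n)$, let $V_i'$ indicate that $\tilde X_i\in B(z,r)$ for some $z$ empty at time $i-g$. By (M), the conditional means $E(V_i'\mid\mathcal G_{i-g})$ sum to at least $cF_n/g$. The centered variables are martingale differences of total variance at most $n$. So $\sum V_i'\ge n^{1-2\theta}$ with probability tending to one.

By (4), the expected number of $i<n$ with $\rho(X_i,X_{i-t})\le r$ for some $1\le t\le g$ is at most $Cngr^{\lambda'}$. This is $o(n^{1-2\theta})$ if $\theta$ is small. With probability tending to one, some $i\in[n/2,n)$ therefore has $V_i'=1$ and no such close predecessor.

For this $i$, $\rho(X_i,X_j)>r$ for all $0\le j<i$. Hence $v_{i+1}\ge cr^d$ and $(i+1)v_{i+1}/k_{i+1}\ge cK$. It follows that $\limsup nv_n/k_n\ge cK$ a.s. Since $K$ is arbitrary, Lemma 4 completes the proof. ∎

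## 3. THE NEAREST NEIGHBOR RULE

We return to the general setting of Theorem 1. Let $\eta:S\to[0,1]$ be Borel. Given the orbit, let $Y_0,Y_1,\ldots$ be independent $\{0,1\}$-valued labels with $P(Y_i=1\mid X_0)=\eta(X_i)$. Let $\eta_n(x)$ be the average label of the $k_n$ nearest neighbors of $x$. The rule predicts $1$ when $\eta_n(x)>1/2$.

Denote by $L_n$ its conditional probability of error, given the data, on an independent pair $(X,Y)$ with $X$ of law $\mu$ and $P(Y=1\mid X)=\eta(X)$. The Bayes error is $L^*=\int\min(\eta,1-\eta)\,d\mu$. The limits familiar from independent sampling (Cover and Hart, 1967; Stone, 1977) are
$$L_n\to2\int\eta(1-\eta)\,d\mu\quad\text{if }k_n\equiv1,\qquad L_n\to L^*\quad\text{if }k_n\to\infty. \tag{6}$$

**Theorem 4.** Let $k_n\equiv1$ or $k_n\to\infty$. If $T$ satisfies $(H_\infty)$, then (6) holds a.s. for every $\eta$. Conversely, if (6) holds a.s. for every $\eta$ under both $T$ and $T^{-1}$, then both satisfy $(H_\infty)$.

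Since $(H_2)$ implies $(H_\infty)$, the first assertion applies to every system in Theorem 3.

**Proof of Theorem 4.**

Put $Z_i=Y_i-\eta(X_i)$, and condition on the orbit. Assume $(H_\infty)$. For $k_n\equiv1$,
$$L_n=\int\eta\,d\mu+\sum_ic_{ni}Y_i,\qquad c_{ni}=\int_{A_{ni}}(1-2\eta)\,d\mu .$$
Therefore
$$\Big|L_n-2\int\eta(1-\eta)\,d\mu\Big|\le J_n(\eta)+\Big|\sum_ic_{ni}Z_i\Big|.$$
For $k_n\to\infty$,
$$0\le L_n-L^*\le2\int|\eta_n-\eta|\,d\mu\le2J_n(\eta)+2W_n,\qquad W_n=\int\Big|\frac1{k_n}\sum_{i:\,x\in A_{ni}}Z_i\Big|\,\mu(dx).$$
Theorem 1 gives $J_n(\eta)\to0$ a.s.

In either noise term, drop the indices with $nw_{ni}>K$. This changes the term by at most their total weight. What remains has conditional mean at most $(K/n)^{1/2}$ in the first case and $k_n^{-1/2}$ in the second. Changing one label alters it by at most $K/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $t$ with probability at most $e^{-2nt^2/K^2}$, and so it tends to $0$ a.s. Letting $K\to\infty$ proves (6).

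For the converse, suppose that $(H_\infty)$ fails in one direction, and take $c$ and $E$ from Lemma 3 with $\mu(E)<c/4$. If $k_n\equiv1$, let $\eta=1_E$. The limit in (6) is then $0$, whereas $L_n\ge I_n(1_E)-\mu(E)$.

If $k_n\to\infty$, let $\eta=1$ on $E$ and $\eta=1/2-c/8$ elsewhere. When $I_n(1_E)\ge c$, the points having at least a fraction $c/2$ of their neighbors in $E$ form a set of measure at least $c/2$. On this set the average of $\eta$ over the neighbors is at least $1/2+c/8$. The rule therefore predicts $1$ there, except on measure at most $8W_n/c$, and
$$L_n-L^*\ge\frac c4\Big(\frac c2-\mu(E)-\frac{8W_n}c\Big).$$
The times with $I_n(1_E)\ge c$ are determined by the orbit, and $E(W_n\mid X_0)\le k_n^{-1/2}$. When there are infinitely many such times, Fatou's lemma gives $\liminf W_n=0$ a.s. along them. Hence $\limsup L_n>L^*$ with positive probability, for $T$ or for $T^{-1}$. ∎

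## 4. REFINEMENTS

The conditions of Theorem 1 can be evaluated directly for rotations of the circle, which have entropy zero. Let $S=R/Z$ with arc distance and Lebesgue measure. Let $Tx=x+\alpha$, where $\alpha$ is irrational with continued fraction convergents $p_j/q_j$. The connection between bounded partial quotients and even spacing is classical; see Dick, Goda, Larcher, Pillichshammer and Suzuki (2025) for its form in higher dimensions. Our concern here is the effect of a growing number of neighbors.

**Lemma 8.** If
$$\sup_j\frac{q_{j+1}}{q_j\,k_{q_{j+1}}}<\infty, \tag{7}$$
then the rotation obeys the strong law on $L^1$. Otherwise it fails the strong law on $L^\infty$.

**Proof of Lemma 8.**

Write $q=q_j$. We have $X_i=X_0+ip_j/q+i\zeta$, where $0<|\zeta|<1/(qq_{j+1})$. So an arc of length $a$ contains at least $aq-3$ of any $q$ consecutive orbit points. If $q\le n<q_{j+1}$ and $a\ge6/q$, it contains at least $na/4$ sample points. Under (7),
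$$1/q\le C\kappa(q_{j+1})/q_{j+1}\le2Ck_n/n .$$
Thus every point has $k_n$ neighbors within distance $O(k_n/n)$, and $(H_1)$ holds.

If (7) fails, put $t=\lfloor q_{j+1}/(4q)\rfloor$ and $n=tq$. Then $t/k_n\to\infty$ along a subsequence of $j$. The sample forms $q$ equally spaced clusters of $t$ points. Each cluster has length at most $1/(4q)$ and is arranged in order of time.

A point between two clusters takes all its neighbors from the first $k_nq$ and the last $k_nq$ indices. Hence $o(n)$ indices carry weight at least $3/4$, and $(H_\infty)$ fails. The reflection $x\mapsto-x$ interchanges $T$ and $T^{-1}$, so Theorem 1 shows that the strong law fails for $T$ itself. ∎

Bounded partial quotients give (7) with $k_n=1$. So the entropy hypothesis of Theorem 2 cannot be dropped. On the other hand, since $k_n/n\to0$, sufficiently fast growth of the $q_j$ violates (7). No regular sequence $k_n$ therefore works for all ergodic systems, even for bounded integrands.

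For almost every $\alpha$, $\log q_j$ is of exact order $j$. By the Borel–Bernstein theorem, the $j$-th partial quotient exceeds $\varphi(j)$ infinitely often for almost all or almost no $\alpha$, according as $\sum1/\varphi(j)$ diverges or converges (see Khinchin, 1964, for both facts). It follows that (7) holds for almost every $\alpha$ if
$$\sum_n\frac1{nk_n}<\infty,$$
and for almost no $\alpha$ otherwise. In particular, $\log n$ neighbors suffice for all integrable functions in every system of Theorem 3, but do not suffice for all bounded functions under a typical rotation.
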